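# LINEAR PROGRAMS ON WHICH THE STEEPEST-EDGE METHOD IS EXPONENTIAL IN THE DIMENSION UNDER EVERY SCALING

Claude

*Autonomous unpublished manuscript*

Scaling the rows and columns of a linear program preserves its solutions but may change the path of the simplex method. For every $d\ge4$ we construct a nondegenerate program with a $d$-dimensional feasible polytope, at most $6d^2$ variables and polynomial encoding length. From a specified starting vertex, the steepest-edge method needs at least $2^{d-2}$ pivots under every scaling. The bound holds for every strictly convex norm, and for every norm if ties are resolved by the Euclidean norm. The norm may be chosen with full knowledge of the program. With at most $6(k+1)d^2$ variables, the bound also holds when the norm may be changed $k$ times during the run.

*Key words:* Scalings, Simplex Method, Steepest Edge, Theorem of the Alternative.

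## 1. Introduction

A *scaling* of the program $\max\{c^Ts: As=b,\ s\ge0\}$ replaces $A,b,c$ by $XAY^{-1},Xb,Y^{-1}c$, where $X$ and $Y$ are diagonal with positive diagonal elements. The *steepest-edge method* leaves each vertex along an edge with the greatest gain per unit of Euclidean length. Scaling changes these lengths, and may therefore change the number of pivots.

Classical scaling methods try to make the nonzero elements of $A$ similar in size; see Fulkerson and Wolfe (1962), Curtis and Reid (1972) and Tomlin (1975). Golitschek, Rothblum and Schneider (1983) used a theorem of the alternative to characterize the matrices which can be scaled between given bounds. They closed their introduction by expressing the hope that such analysis would clarify how the properties of a scaling affect its numerical efficiency. For the steepest-edge method, a basic form of that problem is:

> Given a linear program and a starting vertex, is there a scaling under which polynomially many pivots suffice? (1.1)

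The known exponential examples do not answer (1.1). Following Klee and Minty (1972), Goldfarb and Sit (1979) gave an example for the Euclidean norm in fixed coordinates. The closest result is that of Black (2024, Theorems 1.3 and 1.4). He constructs an example for each given norm, and a single example for all norms which equal one on the coordinate vectors. In both cases the scale is fixed before the program is chosen.

Black also constructs a program on which all shadow paths from a given vertex are long. Black and Xue (2026) show that even the shortest coherent monotone path admits no polynomial bound. In the terminology of Section 2, these two results concern linear pricing functions.

We answer (1.1) in the negative. In fact, we give a negative answer to the following question, which allows much more freedom:

> Given a linear program and a starting vertex, is there a strictly convex norm for which the steepest-edge path has polynomial length? (1.2)

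In particular, no linear change of variables helps, however it is computed. Our bound is $2^{d-2}$ in the dimension $d$, and $2^{\Omega(\sqrt N)}$ in the number $N$ of inequalities. In fixed odd dimension $d\ge5$, the construction attains the order of the Upper Bound Theorem. The results do not cover Dantzig's rule, or rules which change the norm at every pivot.

The difficulty in (1.2) is that a norm has infinitely many parameters, so it can be adapted separately to each part of a polytope. We force every path through a sequence of *traps*. A path which leaves a trap quickly reveals one comparison between two edge directions. The traps are arranged so that no strictly convex norm can produce all of these comparisons.

Two ideas in the design of a single trap come from Black (2024): compressing a polytope until steepest edges follow a shadow path, and entering it through a narrow cone. The new step is the arrangement of the traps in Section 5.

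Section 2 gives the criterion for inconsistent comparisons. Sections 3 and 4 supply the building blocks, Section 5 proves the main theorem, and Section 6 applies it to scalings. Encoding lengths are treated in the Appendix.

## 2. Convex pricing and a theorem of the alternative

Throughout, $m=d-1\ge3$. Points of $\mathbb R^d$ are written $(x,\tau)$ with $x\in\mathbb R^m$, and the objective is to maximize the *height* $\tau$. We write $e_i$ for the unit vectors and $e$ for a vector of ones. Strict inequalities between vectors hold in every coordinate.

An edge of a polyhedron is *rising* at a vertex if its direction from that vertex is a positive multiple of $(w,1)$. We call $w$ its *velocity*. A *path* is a sequence of consecutive rising edges.

A *pricing function* is a convex function $f:\mathbb R^m\to\mathbb R$. It is *admissible* if it is not constant on any nonempty open set. A pivot is *steepest for $f$* if its velocity minimizes $f$ among the rising edges at the current vertex. Ties may be resolved arbitrarily.

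The steepest-edge method for a norm $\eta$ is the case $f(w)=\eta(w,1)$. This function is admissible when $\eta$ is strictly convex. Nonconstant linear functions, which give the shadow rules, are also admissible.

Part (a) below is known in substance from the theory of revealed preference; see Richter and Wong (2004) and Kalandrakis (2010). It identifies the obstruction we must build. Part (b) is the form we use.

**Theorem 2.1.** *Let $p_i,r_i\in\mathbb R^m$ for $i$ in a finite nonempty set $I$.*

(a) *Exactly one of the following holds: some convex $f$ satisfies $f(p_i)<f(r_i)$ for all $i\in I$; or there is a nonempty $J\subseteq I$ with $r_i\in\operatorname{conv}\{p_j:j\in J\}$ for all $i\in J$.*

(b) *If every $r_i$ is interior to $\operatorname{conv}\{p_j:j\in I\}$, then no admissible $f$ satisfies $f(p_i)\le f(r_i)$ for all $i\in I$.*

**Proof.** (a) Given $J$ and a convex $f$, choose $i\in J$ maximizing $f(p_i)$. Then $f(r_i)\le f(p_i)$, so the alternatives exclude each other.

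If no $J$ exists, some $r_i$ lies outside $H=\operatorname{conv}\{p_j:j\in I\}$. By induction there is a convex function satisfying the inequalities for $I\setminus\{i\}$. Add to it a large multiple of the distance from $H$.

(b) Choose $i$ maximizing $f(p_i)$. If $f(p_i)\le f(r_i)$, then $f$ attains its maximum over $H$ at an interior point. Hence $f$ is constant on $H$. □

The next example shows why ties need attention.

**Example 2.2.** Fix a polytope and let $\eta(x,\tau)=\max\{|\tau|,\theta\|x\|_2\}$. For small $\theta>0$, all rising edges have price one, so every path is steepest.

On the other hand, let $\eta$ be any norm, and resolve its ties by the Euclidean steepest-edge rule. There are finitely many velocities, so for small $\theta>0$ the resulting pivots are steepest for
$$f(w)=\eta(w,1)+\theta\|(w,1)\|_2 .$$
This function is strictly convex and hence admissible.

## 3. Blocks in series

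We now show how to force a path through several polyhedra in succession. All inequalities in this section have the form
$$a^Tx\ge\alpha+\beta\tau,\qquad a\ne0. \tag{3.1}$$
We call $a$ the *normal* of (3.1), and say that a velocity $w$ *clears* (3.1) if $a^Tw>\beta$.

The *slice* of a polyhedron $Q$ at height $\tau$ is $Q(\tau)=\{x:(x,\tau)\in Q\}$. A path meets each height in its range at a vertex of the slice. A path is *complete* if its last edge is unbounded.

A *block* is a finite system of inequalities (3.1), which has a vertex and satisfies two conditions:

- Some $m$ of its inequalities, the *entrance inequalities*, state that $x\in x^0+\tau w+K$, where $K$ is a full-dimensional simplicial cone.
- For all sufficiently negative $\tau$, the other inequalities hold strictly on $x^0+\tau w+K$.

We call $K$ the *entrance cone* and $w$ the *entrance velocity*. Every normal of a block is nonnegative on $K$. The slices therefore equal $x^0+\tau w+K$ until another inequality becomes tight at the apex. That point is the lowest vertex of the block, and we call it the *first vertex*.

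**Lemma 3.1.** *Let $Q_1,\dots,Q_n$ be blocks with entrance cones $K_1\supseteq\dots\supseteq K_n$ and entrance velocities $w_1,\dots,w_n$. Suppose that $w_l$ clears every inequality of $Q_j$ whenever $j<l$. Then the blocks can be translated so that:*

(a) *Every vertex of a block strictly satisfies all inequalities of the other blocks.*

(b) *Every complete path in $Q_1\cap\dots\cap Q_n$ from the first vertex of $Q_1$ visits the first vertex of every block.*

(c) *All vertices of $Q_j$ are lower than all vertices of $Q_{j+1}$.*

**Proof.** Suppose that $Q_1,\dots,Q_j$ have been placed, and let $P$ be their intersection. Let $C$ be the set defined by the entrance inequalities of $Q_{j+1}$. First translate $Q_{j+1}$ in a direction $(-y,0)$, with $y\in\operatorname{int}K_{j+1}$, until every vertex of $P$ is interior to $C$.

The normals of $P$ are nonnegative on $K_{j+1}$, and $w_{j+1}$ clears the inequalities of $P$. Hence there is a height $t$, above all vertices of $P$, such that these inequalities hold strictly on $C(\tau)$ for all $\tau\ge t$.

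Next translate $Q_{j+1}$ in the direction $(w_{j+1},1)$, which leaves $C$ unchanged. Continue until its other inequalities hold strictly on $C(\tau)$ for all $\tau\le t+1$.

Every vertex of $P$ now strictly satisfies the inequalities of $Q_{j+1}$. Every vertex of $Q_{j+1}$ lies in $C$ above height $t$, so it strictly satisfies those of $P$. This gives (a) and (c).

A complete path in $P\cap Q_{j+1}$ from the first vertex of $Q_1$ follows a path of $P$ until it takes an unbounded edge of $P$. By induction it has then visited the first vertices of $Q_1,\dots,Q_j$. It later reaches height $t$, where the slice is $C(t)$ and has only one vertex. From there it follows the apex to the first vertex of $Q_{j+1}$. This gives (b). □

By (a), a path which reaches a vertex of a block has exactly the choices that it would have in that block alone.

## 4. Traps

Fix a full-dimensional polytope $G\subset\mathbb R^m$ with $q$ facets which has a two-dimensional projection with at least $2L$ vertices. We first convert $G$ into a parametric covering problem.

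**Lemma 4.1.** *There are a positive $q\times(m-1)$ matrix $\Lambda$ and vectors $g>0$, $h<0$ such that*
$$\psi(\tau)=\min\{e^Tu: u\ge0,\ \Lambda u\ge h+\tau g\}$$
*has at least $L$ breakpoints. This property survives small changes of $h$.*

**Proof.** Choose affine coordinates $(s,t,y)$, with $y\in\mathbb R^{m-2}$, so that the projection is onto $(s,t)$, the origin is interior to $G$, and at least $L$ vertices of the projection have $t>0$. Write $G=\{\max_i\ell_i\le1\}$ with linear functions $\ell_i$.

The gauge of the projection is $\min_y\max_i\ell_i(s,t,y)$. Consequently the value of
$$\min\{\xi:\ \xi\ge\ell_i(\tau,1,y)\text{ for all }i\} \tag{4.1}$$
has at least $L$ breakpoints as a function of $\tau$. Write $\ell_i(\tau,1,y)=\alpha_i+\beta_i\tau+\gamma_i^Ty$.

Choose a simplex in $\mathbb R^{m-2}$, with vertices $n_1,\dots,n_{m-1}$, whose interior contains $0$ and all the $\gamma_i$. Let $\mu$ and $\lambda_i$ be the positive barycentric coordinate vectors of $0$ and $\gamma_i$. Take $C_1>\max_i|\beta_i|$ and put
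$$u_l=\xi-n_l^Ty+C_1\tau+C_2\qquad(l=1,\dots,m-1).$$
For fixed $\tau$, this is an invertible affine change from $(\xi,y)$ to $u$. The constraints of (4.1) become
$$\lambda_i^Tu\ge(\alpha_i+C_2)+(\beta_i+C_1)\tau,$$
and $\mu^Tu=\xi+C_1\tau+C_2$.

On a bounded open interval containing all breakpoints, the optimal solutions of (4.1) are bounded. For large $C_2$, adding $u\ge0$ therefore leaves the value unchanged on this interval. Rescale $u$ so that $\mu$ becomes $e$, and shift $\tau$ so that the constant terms become negative.

Finally, $\psi$ is the maximum of the affine functions $\pi^T(h+\tau g)$, where $\pi$ ranges over the vertices of the dual feasible set. That set does not depend on $h$. Each slope of $\psi$ strictly dominates the other slopes at some $\tau$, and so persists under small changes of $h$. □

Note that $\psi(\tau)=0$ for $\tau\le0$. Let $\Gamma$ exceed all slopes of $\psi$, and write $x=(x_1,u)$. Define two blocks:
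$$\begin{aligned}
T^+:&\quad x_1\ge0,\quad u\ge0,\quad x_1+e^Tu\ge\Gamma\tau,\quad \Lambda u\ge h+\tau g,\\
T^-:&\quad x_1\ge e^Tu,\quad u\ge0,\quad \Lambda u\ge h+\tau g.
\end{aligned}$$
Both have entrance velocity zero. Their entrance cones are $\mathbb R^m_+$ and $\{u\ge0,\ x_1\ge e^Tu\}$, respectively. We perturb $h$ so that both systems are nondegenerate. This is possible because the inequalities not involving $h$ are linearly independent.

**Lemma 4.2.** *Consider a complete path from the first vertex of $T^+$ (resp. $T^-$). If every pivot maximizes (resp. minimizes) the first coordinate of the velocity, then the path visits at least $L$ vertices.*

**Proof.** Let $B=\{(u,\tau):u\ge0,\ \Lambda u\ge h+\tau g\}$, and call a point of $B$ *cheap* if $e^Tu=\psi(\tau)$.

At a cheap vertex, let $\nu$ be the right derivative of $\psi$. The vertex minimizes $e^Tu-\nu\tau$ over $B$, and the face of minimizers contains higher points. Thus the least rate of increase of $e^Tu$ on a rising edge is $\nu$, and every edge with this rate consists of cheap points. Such an edge cannot pass a breakpoint. Hence a path which starts at the lowest vertex of $B$, and always minimizes this rate, has a vertex at every breakpoint.

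The polyhedron $T^-$ is affinely equivalent to $B\times\mathbb R_+$. Its rising edges satisfy $x_1=e^Tu$, which proves the assertion for $T^-$.

The first vertex of $T^+$ is the origin, and the velocities there are $\Gamma e_1,\dots,\Gamma e_m$. The path chooses $\Gamma e_1$ and arrives over the lowest vertex of $B$, in the facet $x_1=\Gamma\tau-e^Tu$. At cheap points of this facet with $\tau>0$ we have $x_1>0$. Near these points $T^+$ is again equivalent to $B\times\mathbb R_+$, and its rising edges stay in the facet. Maximizing the rate of $x_1$ therefore minimizes the rate of $e^Tu$. □

For $\delta>0$, let $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^2)$ and consider the map
$$(x,\tau)\longmapsto(\tau w+VDx,\ \tau). \tag{4.2}$$
We define two kinds of *trap*.

- Suppose that the columns of $V$ generate a simplicial cone $K$, and that the first column is $v$. The image of $T^+$ is denoted $T(w,K,v)$. It has entrance velocity $w$ and entrance cone $K$. Its *direction* is $v$.
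- Suppose that $V=(e,e_2,\dots,e_m)$. The image of $T^-$ is denoted $T^*(w)$. It has entrance velocity $w$. Its entrance cone is generated by $e,e+\delta e_2,\dots,e+\delta e_m$, and so lies in $\mathbb R^m_+$. Its *direction* is $-e$.

Translates and positive homothetic copies of traps have the same velocities, and are also called traps. In the next lemma $\delta\to0$ while all other data stay fixed.

**Lemma 4.3.**

(a) *If $w'\in w+\operatorname{int}K$, then $w'$ clears all inequalities of $T(w,K,v)$ for small $\delta$.*

(b) *In $T(w,K,v)$, each normal of a non-entrance inequality is positive on all generators of $K$, except possibly $v$.*

(c) *Let a trap have entrance velocity $w$ and direction $v$. A complete path from its first vertex either visits at least $L$ vertices, or at some vertex chooses a velocity $p$ while a velocity $r$ is available, where*
$$p=w+O(\delta),\qquad r=p+s\,(v+O(\delta)),\qquad 0<s=O(\delta). \tag{4.3}$$
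*The estimates are uniform over all paths.*

**Proof.** (a) In $T^+$, the velocity $w'$ corresponds to $D^{-1}V^{-1}(w'-w)$. All its coordinates tend to $+\infty$, and the normals of $T^+$ are nonnegative and nonzero.

(b) Each non-entrance inequality of $T^+$ has positive coefficients on all coordinates of $u$.

(c) Suppose that the path visits fewer than $L$ vertices. By Lemma 4.2, its preimage chooses some $\hat p$ while some $\hat r$ is available, with $\hat r_1>\hat p_1$ in $T^+$ or $\hat r_1<\hat p_1$ in $T^-$. Apply (4.2) and take $s=\delta|\hat r_1-\hat p_1|$. Only finitely many pairs $\hat p,\hat r$ can occur, which gives uniformity. □

## 5. A polytope for all admissible pricing functions

By (4.3), we want the direction of each trap to point into the interior of the convex hull of the entrance velocities. The obstacle is that the direction of $T(w,K,v)$ lies on the boundary of $K$, whereas later entrance velocities will lie in $w+K$. We overcome it with a block that offers two routes, each of which supplies a velocity outside these cones.

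Put
$$o=(4,4,0,\dots,0)^T,\qquad w^*=o+e,\qquad z_\sigma=o-7e_\sigma\quad(\sigma=1,2).$$

**Lemma 5.1.** *For small $\delta$ there is a block $F$, with $m+2q+5$ inequalities, entrance cone $\mathbb R^m_+$ and entrance velocity zero, having the following properties.*

(a) *The velocity $w^*$ clears all inequalities of $F$.*

(b) *For $\sigma=1,2$, the system includes a trap $F_\sigma$ with entrance velocity $z_\sigma$ and direction $7e_\sigma$. The vertices of $F_\sigma$ strictly satisfy all other inequalities of $F$.*

(c) *Every complete path from the first vertex of $F$ visits the first vertex of $F_1$ or of $F_2$.*

**Proof.** Begin with the block
$$x\ge0,\qquad x_1+x_2\ge\tau,\qquad x_1\ge4\tau-56,\qquad x_2\ge4\tau-56. \tag{5.1}$$
Its slice at height $15$ has exactly two vertices,
$$y_1=(11,4,0,\dots,0)^T,\qquad y_2=(4,11,0,\dots,0)^T.$$
They lie on edges with velocities $z_1=(-3,4,0,\dots,0)^T$ and $z_2=(4,-3,0,\dots,0)^T$, respectively.

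Exactly $m$ inequalities are tight at $y_2$. They define, in the slice, a translate of the cone $M_2$ generated by
$$7e_2,\quad e_1-e_2,\quad e_3,\dots,e_m.$$
Define $M_1$ by interchanging the indices $1$ and $2$. Both cones contain $\mathbb R^m_+$.

Let $F_\sigma$ be $T(z_\sigma,M_\sigma,7e_\sigma)$, translated so that its first vertex is $(y_\sigma,15)$. Its entrance inequalities already occur in (5.1). Obtain $F$ by adjoining the other $q+1$ inequalities of each of the two traps. These hold strictly below height $15$, so $F$ is a block and (c) holds.

We have $y_1-y_2=7(e_1-e_2)$. By Lemma 4.3(b), the point $(y_1,15)$ strictly satisfies the inequalities adjoined for $F_2$, and symmetrically. Thus the first vertex of $F_\sigma$ strictly satisfies every inequality of $F$ that does not belong to $F_\sigma$. Shrink each trap homothetically about its first vertex. With a sufficiently small factor, all of its vertices have this property, which proves (b).

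Finally, $w^*=(5,5,1,\dots,1)^T$ clears (5.1), and $w^*-z_\sigma>0$. Lemma 4.3(a) gives (a). □

We next specify $2m$ traps which will precede $F$. For $j=1,\dots,2m$, define $\sigma(j)\in\{1,2\}$ and $i(j)\in\{1,\dots,m\}$ by $j=(\sigma(j)-1)m+i(j)$. Set $\varepsilon=1/(100m)$ and
$$\begin{aligned}
w_j&=o-5e+\varepsilon\,(2je+e_{i(j)}),\\
t_j&=\varepsilon\,\big((4m+2-2j)e+e_{i(j)}\big),\\
v_j&=5e-6e_{\sigma(j)}-t_j .
\end{aligned}$$
For $\sigma=1,2$, let $H_\sigma$ be the convex hull of $w^*$, $z_\sigma$ and the $m$ points $w_j$ with $\sigma(j)=\sigma$.

**Lemma 5.2.**

(a) *We have $w_1<\dots<w_{2m}<0<w^*$.*

(b) *There are simplicial cones $K_1\supseteq\dots\supseteq K_{2m}\supseteq\mathbb R^m_+$ such that $v_j$ is a generator of $K_j$.*

(c) *The interior of $H_\sigma$ contains $w^*-e$, $z_\sigma+7e_\sigma$, and $w_j+v_j$ for every $j$ with $\sigma(j)=\sigma$.*

**Proof.** (a) We have $w_{j+1}-w_j=\varepsilon(2e+e_{i(j+1)}-e_{i(j)})>0$. Also $o-5e\le-e$ and $\varepsilon(4m+1)<1/20$.

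(b) Consider the simplicial cones
$$\begin{aligned}
\bar K_1&=\{x:\ x_1+x_2\ge0,\ \ 5x_1+x_2\ge0,\ \ 30x_1+5x_2+x_l\ge0\ (l\ge3)\},\\
\bar K_2&=\{x:\ x_1\ge0,\ \ 5x_2+x_l\ge0\ (l\ne2)\}.
\end{aligned}$$
Each inequality of $\bar K_1$ is a nonnegative combination of those of $\bar K_2$, so $\bar K_1\supseteq\bar K_2\supseteq\mathbb R^m_+$. The vector $\bar v_\sigma=5e-6e_\sigma$ satisfies the first inequality of $\bar K_\sigma$ strictly and the others with equality. It is therefore a generator of $\bar K_\sigma$.

Obtain $K_j$ from $\bar K_{\sigma(j)}$ by replacing the generator $\bar v_{\sigma(j)}$ by $v_j$. Since $0<t_j<e/20$, we can write $t_j=\theta\bar v_{\sigma(j)}+y$, where $0\le\theta<1$ and $y$ is a nonnegative combination of the other generators. Then
$$(1-\theta)\,\bar v_{\sigma(j)}=v_j+y .$$
Hence $K_j$ is simplicial and contains $\bar K_{\sigma(j)}$.

If $\sigma(j)=\sigma(j+1)$, then $v_{j+1}-v_j=t_j-t_{j+1}>0$, so $K_{j+1}\subseteq K_j$. In the remaining case $j=m$, the left sides of the inequalities of $\bar K_1$ take the values $4$, $24$ and $150$ at $\bar v_2$. They stay positive at $v_{m+1}=\bar v_2-t_{m+1}$. Therefore $K_{m+1}\subseteq\bar K_1\subseteq K_m$.

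(c) Modulo $\mathbb Re$, the $m$ vectors $w_j-o$ with $\sigma(j)=\sigma$ are $\varepsilon e_1,\dots,\varepsilon e_m$. These are the vertices of a full-dimensional simplex in $\mathbb R^m/\mathbb Re$, with barycenter zero. The barycenter of the points $w_j$ themselves is $o-\lambda e$ for some $\lambda>4$.

Together with $w^*=o+e$, these points therefore span a full-dimensional simplex whose interior contains $o+se$ for $|s|<1$. In particular, $o=w^*-e=z_\sigma+7e_\sigma$ is interior to $H_\sigma$. Finally,
$$w_j+v_j=\tfrac67\,z_\sigma+\tfrac17\,\big(o+7\varepsilon(4j-4m-2)\,e\big),$$
and $7\varepsilon\,|4j-4m-2|<1$. □

We can now prove the main result.

**Theorem 5.3.** *Let $d\ge4$ and $k\ge0$. Suppose that some $(d-1)$-dimensional polytope $G$ with $q$ facets has a two-dimensional projection with at least $2L$ vertices. Then there are a nondegenerate system of at most $5(k+1)dq$ inequalities, defining a polytope in $\mathbb R^d$, and a vertex of that polytope, with the following property.*

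*Consider any path from this vertex to a maximizer of $\tau$. Suppose that each pivot is steepest for an admissible pricing function, and that the function is changed at most $k$ times. Then the path has at least $L$ edges.*

*For rational $G$, the system can be chosen with encoding length polynomial in $k$ and in the encoding length of $G$.*

**Proof.** We first take $k=0$.

*Step 1: the polyhedron.* Consider the sequence of blocks
$$T(w_1,K_1,v_1),\ \dots,\ T(w_{2m},K_{2m},v_{2m}),\ \ F,\ \ T^*(w^*). \tag{5.2}$$
Their entrance cones decrease by Lemma 5.2(b). For small $\delta$, each entrance velocity clears all earlier inequalities, by Lemmas 5.2(a), 4.3(a) and 5.1(a).

Place the blocks as in Lemma 3.1, and let $P$ be their intersection. The starting vertex is the first vertex of the first block. Every complete path from it visits the first vertices of all $2m$ initial traps, of $F_1$ or $F_2$, and of $T^*(w^*)$. All trap vertices are nondegenerate in $P$ and have the same edge directions as in their traps.

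*Step 2: a short path is impossible.* Suppose that a complete path with fewer than $L$ edges is steepest for an admissible $f$. Choose $\sigma$ so that the path enters $F_\sigma$. Consider the following $m+2$ traps, indexed by a set $I$:

- the initial traps with $\sigma(j)=\sigma$;
- the trap $F_\sigma$;
- the trap $T^*(w^*)$.

Write $\tilde w_i$ for their entrance velocities and $\tilde v_i$ for their directions. Then $H_\sigma=\operatorname{conv}\{\tilde w_i:i\in I\}$, and Lemma 5.2(c) says that every $\tilde w_i+\tilde v_i$ is interior to $H_\sigma$.

By Lemma 4.3(c), each of these traps supplies a chosen velocity $p_i$ and an available velocity $r_i$ with
$$f(p_i)\le f(r_i),\qquad p_i=\tilde w_i+O(\delta),\qquad r_i=p_i+s_i(\tilde v_i+\xi_i).$$
Here $\xi_i=O(\delta)$ and $0<s_i=O(\delta)$.

For small $\delta$, we have $s_i\le1$, and every $p_i+\tilde v_i+\xi_i$ is interior to $H=\operatorname{conv}\{p_j:j\in I\}$. The required smallness is independent of the path, of $f$ and of the translations. Since $r_i$ lies on the segment from $p_i\in H$ to this interior point, and $s_i>0$, it too is interior to $H$. This contradicts Theorem 2.1(b).

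*Step 3: changes of the pricing function.* Choose a nonsingular matrix $M$ which maps $K_1$ onto the entrance cone $K^*$ of $T^*(w^*)$. Every normal in (5.2) is positive on $\operatorname{int}K^*$. We can therefore choose $y$ so that $Mw_1+y$ clears all inequalities in (5.2). Put
$$\Phi(x,\tau)=(Mx+\tau y,\ \tau).$$
List the images of (5.2) under $\Phi^0,\Phi^1,\dots,\Phi^k$ in that order.

The entrance cones in this list decrease. Every entrance velocity in (5.2) belongs to $w_1+K_1$. Hence the entrance velocities of each copy clear the inequalities of all earlier copies, and Lemma 3.1 applies to the whole list.

By Lemma 3.1(c), the copies are traversed one after another. With at most $k$ changes, a single admissible function governs all pivots at the vertices of one copy. The map $\Phi$ acts on velocities by an affine bijection, so Step 2 applies to that copy.

*Step 4: boundedness and nondegeneracy.* Impose lower and upper bounds on $\tau$ which hold strictly at all vertices. Let $a$ be the sum of the entrance normals of the first block. Add $a^Tx\le R$, with $R$ so large that it holds strictly at all vertices obtained so far. The result is a polytope. Its paths from the starting vertex to the top are exactly the truncated complete paths considered above.

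Now relax the right-hand sides by $\zeta,\zeta^2,\dots$ for small $\zeta>0$. The system becomes nondegenerate, and each feasible basis is a feasible basis of the unperturbed system. Every path to an optimum thus corresponds to an unperturbed path, possibly with repeated vertices. The trap vertices were already nondegenerate, so their bases, edge directions and mutual adjacencies are unchanged. The lower bound is therefore preserved.

The number of inequalities is at most
$$(k+1)(2m^2+2mq+4m+3q+5)+3. \tag{5.3}$$
Since $q\ge m+1$ and $m\ge3$, this is at most $5(k+1)dq$. The assertion about encoding length is proved in the Appendix. □

## 6. Scalings of linear programs

We apply Theorem 5.3 to two known families of polytopes. Gärtner, Helbling, Ota and Takahashi (2013, Section 4) show that the cube
$$0\le x_1\le1,\qquad \tfrac13x_{j-1}\le x_j\le1-\tfrac13x_{j-1}\quad(j=2,\dots,m)$$
has a projection with $2^m$ vertices. The projection is given by rational vectors of polynomial encoding length. For $q=2m$, the number (5.3) is at most $6(k+1)d^2$. Together with Example 2.2, this answers (1.2).

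**Corollary 6.1.** *For $d\ge4$ and $k\ge0$, there are a nondegenerate bounded program in $\mathbb R^d$ and a starting vertex with the following properties.*

(a) *The program has at most $6(k+1)d^2$ inequalities, and its encoding length is polynomial in $d$ and $k$.*

(b) *The steepest-edge method needs at least $2^{d-2}$ pivots for every choice of strictly convex norms, provided the norm is changed at most $k$ times.*

(c) *Statement (b) holds for arbitrary norms if ties are resolved by the Euclidean steepest-edge rule.* □

For $N$ inequalities, this gives $2^{\Omega(\sqrt{N/(k+1)})}$ pivots whenever $N\ge96(k+1)$. Hence a method of this kind which needs only polynomially many pivots, from every vertex of every program, must change its norm $\Omega(N/\log^2N)$ times in the worst case.

We return to (1.1). The next result also shows that the obstruction is compatible with arbitrarily tight lower and upper bounds on the elements of the matrix.

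**Corollary 6.2.** *Let $d\ge4$ and $\theta>0$. There are a nondegenerate bounded program $\max\{c^Ts:As=b,\ s\ge0\}$, with at most $6d^2$ variables and a $d$-dimensional feasible set, and a starting basis, such that:*

(a) *Every element of $A$ lies between $1$ and $1+\theta$.*

(b) *Under every scaling, the steepest-edge method needs at least $2^{d-2}$ pivots from this basis.*

*For rational $\theta$, the encoding length is polynomial in $d$ and in the encoding length of $\theta$.*

**Proof.** Take $k=0$ in Corollary 6.1, and write the polytope as $\{z:Ez\ge E_0\}$. The slack map $s=Ez-E_0$ is an affine bijection onto a set $\{s:As=b,\ s\ge0\}$, where $A$ has full row rank. Choose $c$ so that $c^Ts$ differs from $\tau$ by a constant.

After a scaling, an edge $z$ has length $\|YEz\|_2$. This is a strictly convex norm because $YE$ is injective, so (b) follows. Row operations and preliminary column scalings do not affect (b).

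The feasible set is bounded, so the row space of $A$ contains a positive vector. After a column scaling, it has a basis $e,a_2,a_3,\dots$. Replace the rows by $(1+\theta/2)e$ and $(1+\theta/2)e+\rho a_i$, with $\rho>0$ small. This gives (a). □

The same proof applies when $Y$ is any nonsingular matrix, and when lengths are measured in any $\ell_p$ norm with $1<p<\infty$.

Finally, Amenta and Ziegler (1999) show that, for fixed $m$, there are $m$-dimensional polytopes with at most $q$ facets which have projections with $\Omega(q^{\lfloor m/2\rfloor})$ vertices. Theorem 5.3 therefore gives the following.

**Corollary 6.3.** *Fix $d\ge4$. For all large $N$, there are a simple $d$-dimensional polytope with at most $N$ facets, a linear objective and a starting vertex, such that the steepest-edge method needs $\Omega(N^{\lfloor(d-1)/2\rfloor})$ pivots for every strictly convex norm.* □

By McMullen (1970), such a polytope has $O(N^{\lfloor d/2\rfloor})$ vertices. For odd $d$, the worst case under the best strictly convex norm therefore has the same order as the largest possible number of vertices.

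## Appendix

Here we verify the encoding length in Theorem 5.3. The projection is regarded as part of the description of $G$, and "polynomial" refers to this description and to $k$.

We use two standard facts (see Schrijver (1986)). Vertices and normalized edge directions of a rational system have polynomial encoding length. Also, the perturbation by powers of $\zeta$ is valid for some $\zeta$ of polynomial encoding length.

In Lemma 4.1, the coordinates, the simplex, the constants $C_1,C_2$ and the shift can all be chosen from bounds on such vertices. The margins by which the slopes of $\psi$ dominate are positive rationals of polynomial length. Thus $\Lambda$, $g$, the perturbed $h$, and $\Gamma$ have polynomial length.

The velocities of $T^\pm$ are consequently bounded by $2^{\mathrm{poly}}$, and nonzero differences of their first coordinates are at least $2^{-\mathrm{poly}}$ in absolute value. The constants in (4.3) are therefore at most $2^{\mathrm{poly}}$. The points in Lemma 5.2(c) have distance at least $2^{-\mathrm{poly}}$ from the boundary of $H_\sigma$. Hence some $\delta=2^{-\mathrm{poly}}$ suffices in Lemma 4.3(a) and in Step 2. The same reasoning applies to the homothety in Lemma 5.1. The map $\Phi$ and its first $k$ powers also have polynomial length.

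This fixes all coefficients $a,\beta$ in (3.1) before Lemma 3.1 is applied. Suppose that the constant terms placed so far are bounded by $R\ge1$. Then all vertices are bounded by $2^{\mathrm{poly}}R$, with a polynomial independent of $R$. The next two translations can be taken to be integer multiples of fixed rational vectors, with multipliers at most $2^{\mathrm{poly}}R$.

Each block thus adds only polynomially many bits to the constant terms. There are $(k+1)(2m+2)$ blocks, and Step 4 preserves polynomial length. □
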